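# Exact Robustness Margins of Continuous-Time Path Integral Control under Mismatched Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral control is derived for a plant that is exactly as noisy as its rollouts, but it is used on plants that are not. We determine exactly when the free energy continues to bound the closed-loop cost. We study the continuous-time, infinite-sample feedback for systems with nonlinear drift and a constant input matrix. Costs are smooth, but may be nonconvex and arbitrarily steep. Noise of constant covariance and adaptive disturbances enter through the control channels, and the initial state has finite entropy.

The answer is one linear matrix inequality that involves neither the dynamics nor the cost. If it is feasible, the expected running cost plus the growth of the free energy is bounded by the disturbance energy, an entropy term and a receding-horizon residual. No Lipschitz constant or tracking controller is needed. If it is infeasible, there is a system on which the bound fails and the free energy grows linearly in time.

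In particular, the unmodified feedback keeps the guarantee on all such systems if and only if the plant noise covariance is at most twice the sampling covariance. With two or more inputs, a fixed gain can raise this factor to any number below four, and never to four. If the covariance is known, an explicit gain restores the guarantee at every noise level.

## I. Introduction

Robots that operate close to obstacles need a running measure of how near they are to failure. Model Predictive Path Integral control (MPPI) [2], [3] supplies a natural candidate, the free energy of its rollouts. In continuous time, the free energy equals the expected closed-loop cost, provided that the plant noise and the sampling noise have the same covariance. In practice the sampling covariance is a tuning parameter, and this condition rarely holds.

Gandhi, Vlahov, Gibson, Williams and Theodorou [1] proposed to measure robustness by the growth of the free energy along the closed loop. Their bound for Robust MPPI depends on the Lipschitz constants of the costs and on the rate of a tracking controller. They tested it with input noise 100 and 150 times the assumed level. Crash penalties are made as steep as possible, however, so a Lipschitz bound is weakest for the costs that matter most. This leaves a basic question. *How wrong can the noise model be before the free energy stops being a guarantee, whatever the dynamics and however steep the cost?*

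We answer this question for the continuous-time, infinite-sample feedback. The input matrix and the noise covariance are constant, perturbations enter through the inputs, and the initial state has finite entropy. The remaining assumptions are qualitative smoothness and moment conditions. Let $\Theta$ be the plant noise covariance relative to the sampling covariance, and let $K$ be a gain applied to the feedback. We prove three things.

**1.)** A linear matrix inequality (LMI) implies a bound on free energy growth for every system and cost in this class (Theorem 1). Its coefficients depend only on the LMI and the temperature. When the disturbance gain is finite, the growth also has an exponential tail (Corollary 1).

**2.)** The LMI is necessary. When it is infeasible, we construct a system whose predicted cost is the same for every horizon, while its actual cost grows linearly with probability close to one (Theorem 2).

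**3.)** We solve the LMI in the main cases (Corollary 2). For $K=I$, the guarantee holds with disturbance penalty $\frac\Gamma2\int|w|^2$ exactly when
$$\|\Theta-I\|^2+1/\Gamma\le1 .$$
With at least two inputs, no fixed gain covers all $\Theta\preceq4I$. The gain $K=I+\Theta$ covers any given $\Theta$.

Section II discusses earlier work and Section III sets up the problem. Section IV proves the bound and its converse. Section V computes the margins and treats sampling error.

## II. Related Works

Tube-MPPI [4] and Robust MPPI [1] add a nominal state and a tracking controller to the sampler. More recent closed-loop guarantees compare MPPI with a controller that is already known to work. Yoon and Kim use the linear quadratic regulator [6] or a certified nonlinear controller [7], and they treat covariance mismatch through a sensitivity bound [8]. Homburger et al. [9] and Lei, Nešić and Pu [10] compare MPPI with a unique deterministic optimum at low temperature. Ito, Honda and Wasa [11] relate sampling covariance to feedback gain in linear quadratic problems. These results cover discrete time, and several cover finite samples, but their constants depend on the problem. To our knowledge, no margin for noise mismatch was known that holds uniformly over nonlinear systems and costs.

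Optimal regulators have the classical gain margin $(\frac12,\infty)$ [12], [13], and inverse optimality extends to stochastic systems [14]. That argument gives the case $\Theta=I$ of Theorem 1. For $\Theta\ne I$, Itô's formula leaves a term in the Hessian of the free energy. This term has no sign and no cost-independent pointwise bound.

We control it on average, through the entropy of the state. The closest idea is due to Chaintron and Daudin [15], who use entropy to estimate an integrated Laplacian in the vanishing viscosity problem. Related antecedents are the Fisher information bounds of Bogachev and Röckner [16] and Rantzer's density functions [17]. Our smoothing step is a commutator estimate in the manner of DiPerna and Lions [18]. Multipliers and worst-case covariances are standard tools of linear robust control [19], [20]. What is new here is that the entropy balance, together with the symmetry of the Hessian, yields an exact test for the whole nonlinear class.

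## III. Mathematical Background

**Free Energy and Feedback:** Let the state lie in $\mathbb R^n$ and the input in $\mathbb R^m$. Scale the input so that the control cost is $\frac12|u|^2$. For a temperature $\lambda>0$ and costs $q,\phi\ge0$, the rollouts, path cost and free energy are
$$dX=f(X)\,d\tau+\sqrt\lambda\,B\,d\tilde W,\qquad X_0=x,$$
$$S=\phi(X_T)+\int_0^Tq(X_\tau)\,d\tau,\qquad F_T(x)=-\lambda\log\mathbb E\,e^{-S/\lambda}.$$
The matrix $B$ is constant and may have any rank. This covers torque-driven mechanical systems in position and momentum coordinates. It also covers general nonlinear systems controlled through the rate of their input.

The Feynman–Kac formula gives $\partial_TF_T=\mathcal HF_T$, where
$$\mathcal HG=q+f\cdot\nabla G+\tfrac\lambda2\operatorname{tr}(B^\top\nabla^2G\,B)-\tfrac12|B^\top\nabla G|^2 .$$
We put $F(t,x)=F_{T-t}(x)$ for a fixed deadline and $F(t,x)=F_T(x)$ for a receding horizon. The feedback and the residual are
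$$u=-B^\top\nabla F,\qquad r=\partial_tF+\mathcal HF. \tag{1}$$

For a fixed deadline, $r=0$. For a receding horizon, Itô's formula gives
$$r=\partial_TF_T=\frac{\mathbb E[e^{-S/\lambda}(\mathcal H\phi)(X_T)]}{\mathbb E\,e^{-S/\lambda}} .$$
Hence $r\le c$ under the usual terminal condition $\mathcal H\phi\le c$.

The feedback $u$ is the limit of the MPPI weighted average for many samples and a small time step [2], [5]. With exact importance weights, a warm start or the tracking feedback of [1] changes only the proposal distribution, so the limit is the same.

**Mismatched Plant:** The real system is
$$dx=\big(f(x)+Bv\big)\,dt+\sqrt\lambda\,B\,\Theta^{1/2}dW,\qquad v=Ku(t,x)+w. \tag{2}$$
Here $\Theta\succeq0$ and $K$ are constant $m\times m$ matrices, with $\operatorname{tr}K>0$. The gain need not be symmetric. The disturbance $w$ is progressively measurable in a filtration for which $W$ is a Brownian motion, so it may depend on the entire past. The textbook case is $\Theta=K=I$ and $w=0$.

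We write $\operatorname{Ent}(x)=-\int\rho\log\rho$ for a random vector with density $\rho$, and $\operatorname{Ent}(x)=-\infty$ if there is no density. For matrices, $\|\cdot\|$ is the operator norm.

**Assumption 1.** The functions $f,q,\phi,F$ are smooth. On bounded time intervals:

- these functions and their derivatives grow at most polynomially in $x$;
- the rollouts and the plant state have bounded moments of every order;
- $\mathbb E\int|w|^2<\infty$.

In addition, $\operatorname{Ent}(x_0)$ is finite.

None of these growth or moment bounds enters Theorem 1. The assumption holds, for example, if all derivatives of $f,q,\phi$ of positive order are bounded, $w$ is bounded, and $x_0$ has a bounded density and all moments. Indeed, the derivatives of $S$ in the initial state are then bounded, and so are the spatial derivatives of $F$.

**Margin Condition:** Fix a disturbance gain $\Gamma\in(0,\infty]$. For free variables $u,s,w\in\mathbb R^m$, put $v=Ku+w$ and define the quadratic forms
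$$\mathcal D=u\cdot v-\tfrac12|u|^2-u^\top(\Theta-I)s+\tfrac\Gamma2|w|^2,\qquad \mathcal E=s^\top\Theta s-s\cdot v .$$
The value $\Gamma=\infty$ means that there is no disturbance. In that case $w$ and all terms containing it are deleted.

**Definition 1.** The triple $(K,\Theta,\Gamma)$ is *admissible* if there are a number $\mu\ge0$ and a skew-symmetric matrix $J$ such that
$$\mathcal Q:=\mathcal D+\mu\,\mathcal E-u^\top Js\ \ge\ 0\qquad\text{for all }u,s,w. \tag{3}$$

This is an LMI of size at most $3m$ in the unknowns $(\mu,J)$. In the proofs, $s$ is a scaled gradient of the log density of the state. The form $\mathcal D$ then measures dissipation of free energy, and $\mathcal E$ measures production of entropy.

## IV. Theoretical Bound and Its Converse

Two lemmas lead to the growth bound, and a third leads to the converse.

**Entropy of the Smoothed State:** The plant may be underactuated and $w$ may be irregular, so the state need not have a smooth density. We therefore smooth it.

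**Lemma 1.** *Let $dx=b_\tau\,d\tau+N\,dW$ on $[0,t]$, where $N$ is constant, $\mathbb E\int|b|^2<\infty$, and $x$ has bounded moments of every order. Let $Z$ be an independent standard Gaussian vector, and let $\varepsilon(\tau)\in(0,1]$ be continuously differentiable. Put $y_\tau=x_\tau+\varepsilon(\tau)Z$, denote its density by $p_\tau$, and let $\sigma=\nabla\log p_\tau(y_\tau)$. Then*
$$\varepsilon\sigma=-\mathbb E[Z\mid y_\tau]. \tag{4}$$
*Moreover, $\operatorname{Ent}(y_\tau)$ is absolutely continuous, with*
$$\frac d{d\tau}\operatorname{Ent}(y_\tau)=\mathbb E\Big[-b\cdot\sigma+\tfrac12|N^\top\sigma|^2+\varepsilon\dot\varepsilon\,|\sigma|^2\Big]. \tag{5}$$

*Proof.* Let $\mathcal N_\varepsilon$ be the density of $\varepsilon Z$, so that $p_\tau(y)=\mathbb E\,\mathcal N_\varepsilon(y-x_\tau)$. Differentiating in $y$ gives (4). In particular, $\sigma$ has moments of every order.

Itô's formula applied to $\mathcal N_{\varepsilon(\tau)}(y-x_\tau)$ gives
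$$\partial_\tau p=-\operatorname{div}j+\tfrac12\operatorname{tr}\big((NN^\top+2\varepsilon\dot\varepsilon I)\nabla^2p\big),\qquad j(y)=\mathbb E[b_\tau\,\mathcal N_\varepsilon(y-x_\tau)] .$$
The density is bounded, and Jensen's inequality gives $\log p_\tau(y)\ge\mathbb E\log\mathcal N_\varepsilon(y-x_\tau)$. Hence $|\log p|\le C(1+|y|^2)$.

By the moment bounds and Cauchy–Schwarz, each of $j$, $\operatorname{div}j$, $\nabla p$ and $\nabla^2p$ is integrable on $[0,t]\times\mathbb R^n$ against the weight $1+|y|^2$. We may therefore integrate $\partial_\tau(-p\log p)=-(1+\log p)\,\partial_\tau p$ using Fubini's theorem, and integrate by parts in $y$. Since $\int j\cdot\nabla\log p=\mathbb E[b\cdot\sigma]$, the result is (5). ∎

**Integration by Parts:** Vector fields are evaluated at $x$, while $\sigma$ is evaluated at $y$. The next lemma bounds the resulting error.

**Lemma 2.** *In the setting of Lemma 1, let $g$ be a $C^2$ vector field that grows at most polynomially, together with its first two derivatives. For every $\Lambda>0$,*
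$$\mathbb E\big[g(x)\cdot\sigma+\operatorname{div}g(x)\big]\le\Lambda\varepsilon^2\,\mathbb E|\sigma|^2+C(\varepsilon+1/\Lambda).$$
*The constant $C$ depends only on $n$, the growth bounds of $g$ and the moment bounds of $x$.*

*Proof.* Integration by parts gives $\mathbb E[g(y)\cdot\sigma+\operatorname{div}g(y)]=0$. Also $\mathbb E|\operatorname{div}g(x)-\operatorname{div}g(y)|\le C\varepsilon$. By Taylor's formula,
$$g(x)-g(y)=-\varepsilon\,Dg(y)Z+\varrho,\qquad \|\varrho\|_{L^2}\le C\varepsilon^2 .$$
By (4), $\|\varepsilon\sigma\|_{L^k}\le\|Z\|_{L^k}$ for all $k\ge1$, so $|\mathbb E[\varrho\cdot\sigma]|\le C\varepsilon$. Conditioning on $y$ and using (4) again,
$$-\varepsilon\,\mathbb E[\sigma^\top Dg(y)Z]=\varepsilon^2\,\mathbb E[\sigma^\top Dg(y)\sigma]\le\Lambda\varepsilon^2\,\mathbb E|\sigma|^2+\frac1\Lambda\mathbb E\big[|\varepsilon\sigma|^2\|Dg(y)\|^2\big].$$
The last expectation is bounded uniformly in $\varepsilon\le1$, by Cauchy–Schwarz. ∎

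**Growth of the Free Energy:** We now let the smoothing width grow exponentially in time. The last term of (5) then cancels the main error in Lemma 2.

**Theorem 1.** *Let $(K,\Theta,\Gamma)$ be admissible with multipliers $(\mu,J)$. Let $R\succeq0$ satisfy $\mathcal Q\ge\frac12u^\top Ru$, for instance $R=0$. Under Assumption 1, the plant (2) satisfies, at every time $t$ of operation,*
$$
\begin{aligned}
\mathbb E\Big[F(t,x_t)-F(0,x_0)+\int_0^t\big(q+\tfrac12u^\top Ru\big)d\tau\Big]\le{}&\mathbb E\int_0^tr\,d\tau+\frac\Gamma2\,\mathbb E\int_0^t|w|^2d\tau\\
&+\frac{\mu\lambda}2\Big(\operatorname{Ent}(x_t)-\operatorname{Ent}(x_0)-\mathbb E\int_0^t\operatorname{div}f\,d\tau\Big).
\end{aligned}\tag{6}
$$
*The last term is absent if $\mu=0$.*

*Proof.* Put $M=\Theta-I+J$. Since $B^\top\nabla^2F\,B$ is symmetric and $J$ is skew,
$$\operatorname{div}(BM^\top u)=-\operatorname{tr}\big((\Theta-I)B^\top\nabla^2F\,B\big).$$
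Itô's formula and (1) therefore give
$$\frac d{d\tau}\mathbb EF=\mathbb E\Big[r-q+\tfrac12|u|^2-u\cdot v-\tfrac\lambda2\operatorname{div}(BM^\top u)\Big]. \tag{7}$$
The stochastic integral has mean zero by Assumption 1.

If $\mu=0$, then $\mathcal Q$ is affine in $s$, so (3) forces $M=0$. The right side of (7) is then $\mathbb E[r-q+\frac\Gamma2|w|^2-\mathcal Q]$, and (6) follows.

Now let $\mu>0$. Fix $\Lambda>0$ and take $\varepsilon(\tau)=\varepsilon_0e^{\Lambda\tau/\mu}$, with $\varepsilon_0$ so small that $\varepsilon(t)\le1$. Put $s=\frac\lambda2B^\top\sigma$. Lemma 1 gives
$$\frac{\mu\lambda}2\frac d{d\tau}\operatorname{Ent}(y_\tau)=\mathbb E\Big[-\frac{\mu\lambda}2f\cdot\sigma+\mu\big(s^\top\Theta s-s\cdot v\big)+\frac\lambda2\Lambda\varepsilon^2|\sigma|^2\Big]. \tag{8}$$
Define $g=\mu f-BM^\top u$, and note that $\frac\lambda2(BM^\top u)\cdot\sigma=u^\top Ms$. Subtracting (8) from (7),
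$$
\begin{aligned}
\frac d{d\tau}\Big(\mathbb EF-\frac{\mu\lambda}2\operatorname{Ent}(y_\tau)\Big)={}&\mathbb E\Big[r-q+\frac\Gamma2|w|^2-\frac{\mu\lambda}2\operatorname{div}f-\mathcal Q(u,s,w)\Big]\\
&+\frac\lambda2\,\mathbb E\Big[g\cdot\sigma+\operatorname{div}g-\Lambda\varepsilon^2|\sigma|^2\Big].
\end{aligned}
$$
By Lemma 2, the second line is at most $C(\varepsilon(t)+1/\Lambda)$. We use $\mathcal Q\ge\frac12u^\top Ru$ and integrate over $[0,t]$.

It remains to remove the smoothing. Adding an independent variable does not decrease entropy, so $\operatorname{Ent}(y_0)\ge\operatorname{Ent}(x_0)$. As $\varepsilon_0\to0$, we have $y_t\to x_t$ in $L^2$. Relative entropy with respect to a Gaussian is lower semicontinuous and the second moments converge, so $\limsup\operatorname{Ent}(y_t)\le\operatorname{Ent}(x_t)$. Letting $\varepsilon_0\to0$ and then $\Lambda\to\infty$ proves (6). ∎

The bound has three terms. The first is the effect of a receding horizon, and the second is the effect of the disturbance. The third pays for the wrong noise model. It involves only the spread of the state and the volume contraction of the drift. If $\operatorname{div}f\ge-\kappa$, it is at most
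$$\frac{\mu\lambda}2\Big(\frac n2\log\frac{2\pi e\,\mathbb E|x_t|^2}{n}-\operatorname{Ent}(x_0)+\kappa t\Big).$$
For a frictionless mechanical system, $\kappa=0$. If also $r\le c$ and $\mathbb E|x_t|^2$ grows subexponentially, then $F\ge0$ gives
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(q-\frac\Gamma2|w|^2\Big)d\tau\le c+\frac{\mu\lambda\kappa}2 .$$

**Distance to Failure:** Conditioning on a rare event acts on the plant like an additional disturbance. This turns Theorem 1 into a tail bound.

**Corollary 1.** *In Theorem 1, let $\Gamma<\infty$ and let $x_0$ have density at most $\bar\rho$. For any bounded probability density $\pi$, put*
$$G=F(t,x_t)-F(0,x_0)+\int_0^t\Big(q-r-\Gamma|w|^2+\frac{\mu\lambda}2\operatorname{div}f\Big)d\tau-\frac{\mu\lambda}2\log\frac{\bar\rho}{\pi(x_t)} .$$
*Then, for $\alpha>0$,*
$$\mathbb P(G\ge\alpha)\le\exp\Big(-\frac{\alpha}{\lambda(\mu/2+2\Gamma\|\Theta\|)}\Big).$$

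*Proof.* Let $\delta=\mathbb P(G\ge\alpha)>0$ and $\mathbb Q=\mathbb P(\,\cdot\mid G\ge\alpha)$. We use Girsanov's theorem under finite entropy [21]. It provides an adapted process $a$ such that $W-\int a\,d\tau$ is a $\mathbb Q$-Brownian motion and
$$\tfrac12\mathbb E_{\mathbb Q}\int_0^t|a|^2d\tau\le\mathrm{KL}(\mathbb Q\|\mathbb P)=\log(1/\delta).$$
Under $\mathbb Q$, the state solves (2) with disturbance $w'=w+\sqrt\lambda\,\Theta^{1/2}a$. Assumption 1 still holds, because $d\mathbb Q/d\mathbb P\le1/\delta$. Under $\mathbb Q$ we also have
$$\tfrac12|w'|^2\le|w|^2+\lambda\|\Theta\||a|^2,\qquad \operatorname{Ent}(x_0)\ge-\log(\bar\rho/\delta),\qquad \operatorname{Ent}(x_t)\le-\mathbb E_{\mathbb Q}\log\pi(x_t).$$
Theorem 1 now gives $\alpha\le\mathbb E_{\mathbb Q}G\le\lambda(\mu/2+2\Gamma\|\Theta\|)\log(1/\delta)$. ∎

One may take $\pi$ uniform on the operating region, which bounds the probability of a large excess cost with $x_t$ in that region. At a fixed deadline, $F(T,x_T)+\int_0^Tq$ is the realized path cost. The gap between the crash cost and the initial free energy is thus a distance to failure, as proposed in [1]. The decay rate does not depend on the slope of the penalty.

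**Worst-Case Covariance:** Let $\mathcal C$ be the cone of second-moment matrices $\Pi$ of random vectors $(u,s,w)$ whose block $\Pi_{us}=\mathbb E[us^\top]$ is symmetric. Write $\mathcal D(\Pi)$ and $\mathcal E(\Pi)$ for the expectations of the two forms. Both are linear in $\Pi$.

**Lemma 3.** *If $(K,\Theta,\Gamma)$ is not admissible, there is a positive definite $\Pi\in\mathcal C$ with $\mathcal D(\Pi)<0$ and $\mathcal E(\Pi)<0$.*

*Proof.* It suffices to find any $\Pi\in\mathcal C$ with both inequalities, since we may then add a small multiple of the identity. Suppose there is none. Then the convex cone $\{(\mathcal D(\Pi),\mathcal E(\Pi)):\Pi\in\mathcal C\}$ misses the open negative quadrant. By separation, $\mu_0\mathcal D+\mu\mathcal E\ge0$ on $\mathcal C$ for some $\mu_0,\mu\ge0$, not both zero.

For $s$ standard Gaussian, $u=\ell s$ and $w=0$, we have $\mathcal E(\Pi)=\operatorname{tr}\Theta-\ell\operatorname{tr}K$. This is negative for large $\ell$. Hence $\mu_0>0$, and we normalize $\mu_0=1$.

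The cone $\mathcal C$ is the intersection of the positive semidefinite cone with a subspace that contains the identity. By semidefinite duality, its dual cone is the sum of the positive semidefinite cone and the orthogonal complement of that subspace. The complement consists of the forms $u^\top Js$ with $J$ skew. So (3) holds, a contradiction. ∎

**Necessity of the Margin Condition:** We realize $\Pi$ by a linear system. One additional state then accumulates the resulting gain in free energy.

**Theorem 2.** *Suppose that $(K,\Theta,\Gamma)$ is not admissible. Then there are $\beta>0$ and a system with*
$$n\le3m+1,\qquad \operatorname{div}f\ge0,\qquad q=0,\qquad F_T=\phi\ge0\ \text{ for every }T,$$
*that has the following property. For every $\delta\in(0,1)$, there are an initial law and a disturbance satisfying Assumption 1 for which*
$$\mathbb P\Big(\liminf_{t\to\infty}\frac1t\Big[\phi(x_t)-\frac\Gamma2\int_0^t|w|^2d\tau\Big]\ge\beta\Big)\ge1-\delta. \tag{9}$$
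*For every $\mu\ge0$, inequality (6) with $R=0$ fails on this system when $\delta$ is small and $t$ is large.*

Thus (6) holds for all systems, with some fixed $\mu$, if and only if the triple is admissible.

*Proof.* **Step 1: the linear part.** Take $\Pi$ from Lemma 3. Write $\Pi=LL^\top$ with $L$ square and invertible, and let $L_u,L_s,L_w$ be its block rows. If $\Gamma=\infty$, set $L_w=0$.

Put $B_0=-\frac2\lambda L_s^\top$ and $Y=-L_u^\top$. The matrix $B_0$ has full column rank, and $B_0^\top Y=\frac2\lambda\Pi_{us}$ is symmetric. With $B_0^+=(B_0^\top B_0)^{-1}B_0^\top$, the matrix
$$P=YB_0^++(YB_0^+)^\top-(B_0^+)^\top(B_0^\top Y)B_0^+$$
is symmetric and satisfies $PB_0=Y$. Consequently
$$-B_0^\top P=L_u,\qquad \tfrac\lambda2B_0^\top PB_0=\Pi_{us}.$$
Define
$$A=-B_0(KL_u+L_w)-\tfrac\lambda2B_0\Theta B_0^\top .$$
Taking the trace gives $\operatorname{tr}A=-\frac2\lambda\mathcal E(\Pi)>0$.

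**Step 2: the system and its free energy.** Choose a smooth convex function $U$ with $U(z)=|z|$ for $|z|\ge1$. The state is $x=(\xi,\eta)$, with $\eta$ scalar, and we write $\zeta=\eta+\frac12\xi^\top P\xi$. Set
$$B=\begin{pmatrix}B_0\\0\end{pmatrix},\qquad f=\begin{pmatrix}A\xi\\ \frac12U'(\zeta)|L_u\xi|^2-\xi^\top PA\xi-\operatorname{tr}\Pi_{us}\end{pmatrix}.$$
Then $\operatorname{div}f=\operatorname{tr}A+\frac12U''(\zeta)|L_u\xi|^2>0$. Take $q=0$ and $\phi=\psi(\zeta)$, where
$$\psi=-\lambda\log h\ge0,\qquad h(z)=\int_z^\infty e^{-U/\lambda}\Big/\int_{\mathbb R}e^{-U/\lambda}.$$
We have $\psi'=1$ on $[1,\infty)$ and $\psi'\to0$ at $-\infty$, so $\psi'$ is bounded. The identity $\lambda\psi''=\psi'(\psi'-U')$ bounds the higher derivatives.

Along a rollout,
$$d\zeta=\tfrac12U'(\zeta)|L_u\xi|^2d\tau-\sqrt\lambda\,(L_u\xi)\cdot d\tilde W .$$
Since $U'h'+\lambda h''=0$, the process $h(\zeta)$ is a bounded martingale. Hence $F_T=\phi$ for all $T$, the residual is $r=0$, and the feedback is $u=\psi'(\zeta)L_u\xi$.

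**Step 3: the closed loop.** Let $w=L_w\xi$ until $\zeta$ first falls to $1$, and let $w=0$ afterwards. Until that time, the plant coincides with the solution of
$$d\bar\xi=-\tfrac\lambda2B_0\Theta B_0^\top\bar\xi\,dt+\sqrt\lambda\,B_0\Theta^{1/2}dW,$$
$$d\bar\zeta=\Big(\tfrac12|\bar u|^2-\bar u\cdot(K\bar u+\bar w)+\operatorname{tr}\big((\Theta-I)\Pi_{us}\big)\Big)dt-\sqrt\lambda\,\bar u^\top\Theta^{1/2}dW,$$
where $\bar u=L_u\bar\xi$ and $\bar w=L_w\bar\xi$. We define the barred processes for all time, and put
$$V_t=\bar\zeta_t-\zeta_0-\frac\Gamma2\int_0^t|\bar w|^2d\tau .$$
The drift of $V$ is a quadratic polynomial in $\bar\xi$. Its mean under the standard Gaussian law is $-\mathcal D(\Pi)$, which we denote by $2\beta>0$.

Split $\bar\xi=\xi^1+\xi^0$ along the range and the kernel of $B_0\Theta B_0^\top$. The part $\xi^1$ is an ergodic Ornstein–Uhlenbeck process with standard Gaussian invariant law. The part $\xi^0$ is constant in time. Either part may be absent.

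Averaging the drift of $V$ over $\xi^1$ gives a continuous function of $\xi^0$ with Gaussian mean $2\beta$. This function exceeds $\beta$ on some ball. Choose the initial values independently, with $\xi^1$ standard Gaussian, $\xi^0$ uniform on that ball, and $\zeta_0$ uniform on $[z,z+1]$.

The initial state then has a bounded density and all moments. The drift of $\xi$ has linear growth, and the drift of $\eta$ is at most $C(1+|\xi|^2)$ in absolute value. So Assumption 1 holds, and
$$\mathbb E|x_t|^2\le C_ze^{Ct}. \tag{10}$$
Here and below, $C$ does not depend on $z$, $\delta$ or $t$.

The martingale part of $V$ has quadratic variation $O(t)$ almost surely. The ergodic theorem and the strong law for martingales give $\lim V_t/t\ge\beta$ almost surely. In particular, $\inf_tV_t$ is finite, and its law does not depend on $z$.

Since $\bar\zeta_t\ge z+V_t$, we can choose $z$ so that the event $\mathcal G=\{\bar\zeta_t>1\text{ for all }t\}$ has probability at least $1-\delta$. On $\mathcal G$, the plant equals the barred process forever, and $\phi(x_t)=\bar\zeta_t+\text{const}$. This proves (9).

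**Step 4: failure of the bound.** By stationarity of $\bar\xi$, we have $\mathbb EV_t\ge\beta t$. For $t\ge1$, both $V_t$ and $\int_0^t|\bar w|^2$ have $L^2$ norm at most $Ct$. Off $\mathcal G$ we use $\phi\ge0$ and $|w|\le|\bar w|$. Cauchy–Schwarz then gives
$$\mathbb E\Big[\phi(x_t)-\frac\Gamma2\int_0^t|w|^2d\tau\Big]\ge(\beta-C\sqrt\delta)\,t-O(1).$$

To bound the entropy, let $a_1^2=1+\mathbb E[|x_t|^2\mathbf 1_{\mathcal G}]=O(t^2)$ and $a_2^2=1+\mathbb E|x_t|^2$. Take $\pi=\frac12(\mathcal N_{a_1}+\mathcal N_{a_2})$. Bound $\pi$ below by its first component on $\mathcal G$ and by its second off $\mathcal G$. With (10), this gives
$$\operatorname{Ent}(x_t)\le-\mathbb E\log\pi(x_t)\le O(1)+n\log a_1+\delta n\log a_2\le C\delta t+O(\log t).$$
Since $r=0$ and $\operatorname{div}f\ge0$, inequality (6) for arbitrarily large $t$ would imply $\beta-C\sqrt\delta\le C\mu\lambda\delta$. This is false for small $\delta$. ∎

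## V. Results

**Noise and Gain Margins:** By Theorems 1 and 2, finding the margins is an algebraic problem.

**Corollary 2.**

*(a) The triple $(I,\Theta,\Gamma)$ is admissible if and only if $\|\Theta-I\|^2+1/\Gamma\le1$, and then $\mu=1$ works. For $\Gamma=\infty$ the condition is $\Theta\preceq2I$, and one may take $R=I-\Theta/2$.*

*(b) The triple $(kI,\theta I,\infty)$ is admissible if and only if $k\ge\frac12\max(1,\theta)$.*

*(c) Let $m\ge2$ and $\bar\theta>0$. The triple $(kI,\Theta,\infty)$ is admissible for all $0\preceq\Theta\preceq\bar\theta I$ if and only if $\bar\theta\le4-2/k$. No matrix $K$ makes $(K,\Theta,\infty)$ admissible for all $0\preceq\Theta\preceq4I$.*

*(d) The triple $(I+\Theta,\Theta,\Gamma)$ is admissible, with $\mu=1$ and $R=I$, whenever $\Theta\succeq I/(2\Gamma)$. For $\Gamma=\infty$ this covers every $\Theta$.*

*Proof.* If $u,s,w$ are parallel to one eigenvector of $\Theta$, then $u^\top Js=0$. Each eigenvalue $\theta$ therefore gives a necessary scalar condition. For $K=kI$ these conditions, with a common $\mu$, are also sufficient, because $\mathcal Q$ decouples when $J=0$.

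(a) Put $d=u-\mu s$ and minimize over $w$. The scalar form becomes
$$\tfrac12(1-1/\Gamma)\,d^2-(\theta-1)\,ds+\tfrac12\mu(2-\mu)\,s^2 .$$
It is nonnegative exactly when $\Gamma\ge1$, $\mu\le2$ and $(\theta-1)^2\le(1-1/\Gamma)\mu(2-\mu)$. The choice $\mu=1$ is best for every $\theta$. For $\Gamma=\infty$ it gives
$$\mathcal Q=\tfrac14u^\top(2I-\Theta)u+|\Theta^{1/2}(s-u/2)|^2 .$$

(b) For gain $k$ and $\Gamma=\infty$, the scalar condition is
$$k\ge\tfrac12,\qquad(\theta-1+\mu k)^2\le2\mu\theta(2k-1). \tag{11}$$
The second inequality reads $k^2\mu^2-2(k\theta+k-\theta)\mu+(\theta-1)^2\le0$. It has a solution $\mu\ge0$ exactly when $k\theta+k-\theta\ge k|\theta-1|$, that is, when $2k\min(1,\theta)\ge\theta$.

(c) An eigenvalue $\theta=0$ forces $\mu=1/k$ in (11). With this multiplier, (11) is equivalent to $0\le\theta\le4-2/k$. This proves the first claim.

For a general $K$, let $k_1\le k_2$ be eigenvalues of its symmetric part, with orthonormal eigenvectors $e_1,e_2$. Take $\Theta=4e_1e_1^\top$. Condition (11) along $e_2$ gives $\mu=1/k_2>0$. Along $e_1$ it gives $(3+\nu)^2<16\nu$, where $\nu=k_1/k_2\le1$. This is impossible, since $(3+\nu)^2-16\nu=(1-\nu)(9-\nu)\ge0$.

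(d) With $\mu=1$, $J=0$ and $d=u-s$, we have
$$\mathcal Q=\tfrac12|u|^2+d^\top\Theta d+d\cdot w+\tfrac\Gamma2|w|^2 .$$
Minimizing over $w$ gives the claim. ∎

Part (a) gives a tuning rule: sample with at least half of the plant's noise covariance. The variance ratio of 150 used in the nonlinear experiment of [1] lies far outside this margin. By part (b), a scalar gain restores the uniform guarantee at that ratio exactly when $k\ge75$. Part (c) shows that high gain cannot replace knowledge of which input channels are noisy.

**Lane Keeping:** The system in Theorem 2 is built for the proof and need not be controllable. The threshold $\theta=2k$, however, already appears for a single integrator, which can track any nominal trajectory.

Let $K=kI$, and let $e$ be a unit eigenvector of $\Theta$ with eigenvalue $\theta>2k$. Take $n=1$, $f=0$ and $B=e^\top$. Put $h_0(x)=\cos(x)\,\mathbf 1_{\{|x|\le\pi/2\}}$ and $h=h_0*\mathcal N_\varepsilon$, with $\varepsilon\le1$. Define
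$$\phi=-\lambda\log h,\qquad q=\frac{\lambda^2}{2h}\big(\mathcal N_\varepsilon(x-\tfrac\pi2)+\mathcal N_\varepsilon(x+\tfrac\pi2)\big).$$
As $\varepsilon\to0$, the running cost tends to zero inside the lane and to infinity outside it.

The distribution $h_0''+h_0$ consists of unit masses at $\pm\pi/2$, so $\mathcal H\phi=\lambda^2/2$. Hence $F_T=\phi+\lambda^2T/2$, and the free energy predicts the cost rate $\lambda^2/2$ for every $\varepsilon$.

The undisturbed closed loop has invariant density proportional to $h^{2k/\theta}$, and $\int h^{2k/\theta}$ is bounded uniformly in $\varepsilon$. For $|x-\pi/2|\le\varepsilon$ we have $h\le2\varepsilon$. Integrating over this interval gives the actual cost rate
$$\mathbb Eq\ \ge\ \text{const}\cdot\varepsilon^{\,2k/\theta-1}\ \longrightarrow\ \infty .$$
Beyond the margin, a steep enough crash penalty thus makes the prediction wrong by an arbitrarily large factor.

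**Sampling Error:** Errors in computing $u$ are adapted input disturbances, so Theorem 1 covers them when $\Gamma<\infty$.

Suppose that $f,q,\phi$ and all their derivatives are bounded, and that there is no other disturbance. Let $\Delta\le1$ divide $T$. At intervals of length $\Delta$, draw $N$ independent continuous-time rollouts and hold the input $K\hat u$, where
$$\hat u=\frac{\sum_i\omega_i\epsilon_i}{\sum_i\omega_i},\qquad\omega_i=e^{-S_i/\lambda},\qquad\epsilon_i=\sqrt\lambda\,\tilde W^i_\Delta/\Delta .$$
Then (2) holds with $w=K(\hat u-u)$, and
$$\mathbb E|w_t|^2\le C\Big(\Delta+\frac1{N\Delta}\Big). \tag{12}$$

To see this, condition on the state at the sampling instant and let $u^\Delta=\mathbb E[\omega\epsilon]/\mathbb E\omega$. Under the weighted rollout law, the drift of $\sqrt\lambda\tilde W$ is the path integral feedback for the remaining horizon [5]. So $u^\Delta$ is the mean of that feedback over $[0,\Delta]$. The feedback is bounded and Lipschitz in state and horizon, which gives $|u^\Delta-u|^2\le C\Delta$.

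The weights are bounded above and below, and the variables $\omega_i(\epsilon_i-u^\Delta)$ are independent and centered. Hence $\mathbb E|\hat u-u^\Delta|^2\le C/(N\Delta)$. Finally, the mean square displacement of the plant during one interval is at most $C\Delta$. These three estimates give (12).

Sampling therefore adds at most $C\Gamma(\Delta+1/(N\Delta))$ per unit time to (6). This constant does not grow with the running time, but it does depend on the system, the costs and the horizon.

**State Noise and Tracking:** Suppose that $\mu>0$ and that the plant also has independent noise of constant covariance $\lambda\Xi$ in arbitrary state directions. In the proof of Theorem 1, add $\Xi\nabla F$ to $g$. With $s'=\frac\lambda2\sigma$, the new terms are
$$-\nabla F^\top\Xi s'-\mu\,s'^\top\Xi s'\le\frac1{4\mu}\nabla F^\top\Xi\,\nabla F .$$
So (6) holds with the expected time integral of the right side added.

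Suppose further that rollouts driven by the same noise contract at rate $\gamma$, and that the costs have Lipschitz constants $L_q$ and $L_\phi$. Then $|\nabla F|\le L_\phi+L_q/\gamma$. A tracking term of the kind used in [1] thus reappears for noise outside the control channels.

## VI. Conclusions

For continuous-time path integral control with a constant input matrix, one LMI decides whether the free energy growth bound (6) survives a given noise mismatch, gain and disturbance penalty on all systems and costs. The unmodified feedback tolerates up to twice the sampling covariance. With several inputs, the limit for a fixed gain is four times, and a gain matched to the true covariance removes the limit.

These are worst-case statements, and a particular plant may perform well outside the margin. The analysis does not cover state-dependent noise covariances, state-dependent input matrices, or adversarial disturbances outside the range of $B$. The sample size and time step needed to approach the continuous-time feedback still depend on the problem.
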